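# Comparison of Deterministic and Random Passive Algorithms for the Wiener Sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive algorithms that observe the $d$-dimensional Wiener sheet without noise at $n$ sites and then propose a minimizer, which need not be one of the sites. For each fixed $d\ge2$ the smallest average error has order $n^{-1/2}$, with no logarithmic factor, and a composite deterministic algorithm attains it. Independent sites drawn from a fixed density never attain it. If the density is bounded above and away from zero, their error has exact order $n^{-1/2}(\log n)^{(d-1)/2}$. A suitable singular sampling distribution restores the order $n^{-1/2}$.

**Key words:** Wiener sheet, Multi-dimensional global optimization, Passive algorithms, Random search, Sparse grids

## 1. Introduction

This paper concerns the average error of passive (non-adaptive) algorithms for minimizing a random function of $d$ variables. The objective function is a sample of the Wiener sheet on the unit cube. An algorithm selects $n$ sites in advance, observes the function there without noise, and then names a point. Its error is the function value at that point minus the global minimum.

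For Brownian motion the best point to name is the site with the smallest value (counting the origin as a site). The error is then the familiar difference between the observed and the true minimum. In higher dimensions it is essential to allow other points: if only sites may be named, the optimal order is $n^{-1/(2d)}$ (Theorem 4.3).

An algorithm is called composite if its sites are the first $n$ terms of a single sequence. Independent sampling from a fixed distribution is the simplest example. In one dimension, Ritter [13] proved that the optimal passive error has order $n^{-1/2}$. Al-Mharmah and Calvin [1] showed that the best distribution for independent sampling is Beta(2/3, 2/3). In [2] they gave a composite deterministic algorithm that is better by a constant factor. Their proof splits the Brownian path at its minimum, and they point out that the lack of such a decomposition for random fields prevents a multi-dimensional comparison.

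Much less is known for $d\ge2$; see the survey [15]. The bound of Grünewälder et al. [8] gives $O(n^{-1/(2d)}\sqrt{\log n})$ for a regular grid. One can also bound the optimization error by the error of uniform approximation (compare Wasilkowski [16]), and sparse grids then give $n^{-1/2}$ times a power of $\log n$. That argument cannot give less than $n^{-1/2}(\log n)^{d-1}$, which is the optimal order even for $L_2$-approximation of the sheet [14].

We determine the optimal order and carry out the comparison for every fixed $d\ge2$.

* The optimal passive error has order $n^{-1/2}$, as in one dimension, and an explicit composite deterministic algorithm attains it (Theorem 4.2). Passive optimization is therefore strictly easier than approximation.
* Independent sampling from any density is worse by an unbounded factor, however the observations are used. For densities bounded above and away from zero, the factor has exact order $(\log n)^{(d-1)/2}$ (Theorem 5.2). This is our main result.
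* There is a singular distribution for which independent sampling has the optimal order (Theorem 5.3).

We count only function evaluations. The constants depend on $d$, and we do not identify them.

Our substitute for the path decomposition splits the sheet along a thin slab instead of at a point. Several other ingredients are borrowed. The deterministic sites form a sparse grid of the "energy" type developed for approximation in Sobolev norms [3, 4], and Novak and Ritter [12] used sparse grid points in an adaptive optimization method. The local resemblance of the sheet to a sum of Brownian motions, which guides the construction, is familiar from Dalang and Walsh [7]. We also use Gaussian integration by parts as in Chatterjee [5], and the multilevel Monte Carlo method of [17, 10]. For a recent description of a one-dimensional non-Markov process near its extremum, see Mönch [11].

Section 2 fixes the notation. Section 3 contains the slab decomposition and a general error bound. The deterministic algorithm is analyzed in Section 4 and compared with random algorithms in Section 5. The main construction for random sites is given in an appendix.

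## 2. Notation and terminology

Let $d\ge2$ and $D=[0,1]^d$. We write $t=(t_1,t')$ with $t'=(t_2,\dots,t_d)$, and $|\cdot|$ for the maximum norm. The letters $c,C$ denote positive constants that depend only on $d$ and on objects that have been fixed.

The Wiener sheet $X$ is the continuous centered Gaussian field on $D$ with covariance $\prod_j\min(s_j,t_j)$. Its minimum $M$ is almost surely negative. The minimum is attained at an almost surely unique point $T$, and the same is true on each cube $[\eta,1]^d$ with $\eta>0$ [9, Lemma 2.6]. Put $\tau=\min_jT_j$.

A *design* is a finite set $A\subset D$. Given $A$, let
$$Y(t)=E\big(X(t)\mid X(x),\,x\in A\big),\qquad Z=X-Y .$$
The fields $Y$ and $Z$ are independent. A point $\hat t$ computed from the observations satisfies $EX(\hat t)=EY(\hat t)$, so the best choice of $\hat t$ is a minimizer of $Y$. Its average error is
$$e(A)=E\big(X(\hat t)-M\big)=E\min Y-EM\le -EZ(T).\tag{1}$$
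Adding sites cannot increase $e(A)$, and $e(A)\le E|M|$.

A random design is always independent of $X$, and its error is $Ee(A)$. We write $A_n^\mu$ for a design of $n$ independent sites with distribution $\mu$.

Let $\partial=\partial_1\cdots\partial_d$. The reproducing kernel Hilbert space $H$ of $X$ consists of the functions $f(t)=\int_{[0,t]}g$ with $g\in L_2(D)$, and $\|f\|=\|\partial f\|_2$. Let $N_A$ be the subspace of functions that vanish on $A$. If $\ell$ is a finite linear combination of point evaluations, then
$$\big(E\,\ell(Z)^2\big)^{1/2}=\sup\{\ell(f):f\in N_A,\ \|f\|\le1\}.\tag{2}$$
This is also the smallest root mean square error of any estimate of $\ell(X)$ from the observations; see [14].

Finally, for a deterministic or random design we set
$$\psi(r)=\sup_{|s-t|\le r}E\big(Z(s)-Z(t)\big)^2,$$
where the expectation includes the design. Always $\psi(r)\le dr$.

## 3. Probabilities and slab decomposition

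We first show that the minimizer is seldom close to the faces on which $X$ vanishes.

**THEOREM 3.1.** *For every $p>0$ there is a constant $C_p$ such that $P(\tau<\eta)\le C_p\eta^p$ for $0<\eta\le1$.*

*Proof.* Csáki, Khoshnevisan and Shi [6] proved that for $d=2$ and small $y>0$,
$$P(M>-y)\le\exp\big(-c\log^2(1/y)/\log\log(1/y)\big).$$
Restricting $X$ to a two-dimensional face gives the same bound for $d>2$. The Hölder constant $\Theta$ of $X$ for the exponent $1/3$ has moments of all orders, and $|M|\le\Theta\tau^{1/3}$. Hence
$$P(\tau<\eta)\le P(\Theta>\eta^{-1/6})+P(M>-\eta^{1/6})\le C_p\eta^p.\qquad\square$$

Let $0<r\le1$, and let $I=[a,b]\subset[0,1]$ have length at most $3r$. Denote by $\mathcal G_I$ the $\sigma$-field generated by the increments $X(u,t')-X(a,t')$ with $u\in I$ and $t'$ arbitrary. Put
$$\Omega_I=r^{-1/2}\sup_{u,w\in I}\sup_{t'}|X(u,t')-X(w,t')|,\qquad \pi_I=\frac{r}{\sqrt{(a+r)(1-b+r)}} .$$
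By scaling, $P(\Omega_I>\lambda)\le Ce^{-c\lambda^2}$. Let $\mathcal B_I(\eta)$ be the event that $X(t)\le M+\sqrt r$ for some $t\in I\times[\eta,1]^{d-1}$.

The next theorem bounds the probability of this event by an arc-sine weight, even when the increments within the slab are given.

**THEOREM 3.2.** *For $0<\eta\le1$,*
$$P\big(\mathcal B_I(\eta)\mid\mathcal G_I\big)\le C\eta^{-2d}(1+\Omega_I)^3\pi_I.\tag{3}$$
*Furthermore, let $\Omega^*$ be the value of $\Omega_I$ for the random interval $I=[T_1-r,T_1+r]\cap[0,1]$. Then every moment of $\Omega^*$ is bounded uniformly in $r=2^{-l}$, $l\ge0$.*

*Proof.* Put $v=\eta^{d-1}$ and $\varepsilon=(1+\Omega_I)\sqrt r$. Let $m(u)$ be the minimum of $X(u,\cdot)$ on $[\eta,1]^{d-1}$, attained at $p(u)$. On $\mathcal B_I(\eta)$ both $m(a)$ and $m(b)$ are at most $M+\varepsilon$, so both of the following events occur:
$$\mathcal L=\{X(u,p(a))\ge m(a)-\varepsilon\text{ for all }u\le a\},$$
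$$\mathcal R=\{X(u,p(b))\ge m(b)-\varepsilon\text{ for all }u\ge b\}.$$

Condition first on the sheet on $\{t_1\le b\}$, which determines $\mathcal G_I$ and $\mathcal L$. The process $X(b+\cdot,p(b))-m(b)$ is then a Brownian motion with variance rate at least $v$. The conditional probability of $\mathcal R$ is therefore at most
$$\min\Big(1,\frac{\varepsilon}{\sqrt{v(1-b)}}\Big)\le Cv^{-1/2}(1+\Omega_I)\sqrt{\frac r{1-b+r}} .$$

Next suppose that $a\ge r$. The field $X(u,t')-(u/a)X(a,t')$, $u\le a$, the section $X(a,\cdot)$, and $\mathcal G_I$ are independent. Given the last two, $X(\cdot,p(a))$ is a Brownian bridge from $0$ to $m(a)$ with variance rate at least $v$. By the reflection principle, it stays above $m(a)-\varepsilon$ with probability at most $2\varepsilon(\varepsilon+|m(a)|)/(va)$. Since $E|m(a)|\le C\sqrt a$,
$$P(\mathcal L\mid\mathcal G_I)\le Cv^{-1}(1+\Omega_I)^2\sqrt{\frac r{a+r}} .$$
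For $a<r$ this bound is trivial. Multiplying the two estimates gives (3).

For the second assertion, let $I$ range over the dyadic intervals of length $r$, each enlarged by its neighbors. Then $\sum_I\pi_I\le C$. For $\lambda\ge1$, Theorem 3.1 and (3) give
$$P(\Omega^*>\lambda)\le P(\tau<1/\lambda)+C\lambda^{2d}\sum_I\pi_I\,E\big[(1+\Omega_I)^3;\ \Omega_I>\lambda\big]\le C_p\lambda^{-p}.\qquad\square$$

We can now bound the error of an arbitrary design. Only increments of $Z$ enter the bound, and they enter through their variances instead of their standard deviations.

**THEOREM 3.3.** *For every deterministic or random design,*
$$Ee(A)\le C\sum_{l\ge0}2^{l/2}\,\psi(2^{-l}).\tag{4}$$

*Proof. Step 1: a comparison principle.* Let $U$ be a centered field, continuous on $(0,1]^d$ and jointly Gaussian with $X$. Put
$$\Gamma_U(s,t)=E\big[(U(s)-U(t))(X(s)-X(t))\big].$$
Let $T_\eta$ minimize $X$ on $[\eta,1]^d$, and let $G_\beta$ be the probability measure on that cube with density proportional to $e^{-\beta X}$. Gaussian integration by parts, followed by symmetrization in $s$ and $t$, gives
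$$-E\int U\,dG_\beta=\frac\beta2\,E\iint\Gamma_U(s,t)\,G_\beta(ds)G_\beta(dt).\tag{5}$$
As $\beta\to\infty$ the left side tends to $-EU(T_\eta)$ by dominated convergence. For two such fields, therefore,
$$\Gamma_U\le\Gamma_V\quad\Longrightarrow\quad -EU(T_\eta)\le-EV(T_\eta).\tag{6}$$

Since $Y$ and $Z$ are independent, $\Gamma_Z(s,t)=E(Z(s)-Z(t))^2$. For a random design we apply (5) conditionally on $A$ and then average. As $G_\beta$ does not depend on $A$, (6) still holds with $U=Z$.

*Step 2: comparison fields.* For each $r=2^{-l}$ we construct a field $U_r$ such that
$$\Gamma_{U_r}(s,t)\ge c\min(|s-t|,r),\qquad\limsup_{\eta\to0}E|U_r(T_\eta)|\le C\sqrt r.\tag{7}$$

Let $\theta(u)=2\min(u,1)-2\min(u,1/2)$, and for $i\ge0$ put
$$g_i(t')=\prod_{j\ge2}\theta(2^it_j)-\prod_{j\ge2}\theta(2^{i-1}t_j).$$
These functions are nonnegative and sum to one on $(0,1]^{d-1}$. Also $g_i(t')=0$ unless $2^{-i-1}<\min_{j\ge2}t_j<2^{1-i}$, so at most two are nonzero at any point. Expanding the products gives a finite representation
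$$g_i(t')=\sum_y\alpha_{i,y}\prod_{j\ge2}\min(y_j,t_j),\qquad\sum_y|\alpha_{i,y}|\le C2^{id},$$
with $y\in(0,1]^{d-1}$.

For $\vartheta\in\{0,r/2\}$, take as knots $0$ and the points of $\vartheta+r\mathbb Z$ in $[0,1]$. A superscript $\vartheta$ will mean that we subtract the piecewise linear interpolant at these knots, continued as a constant after the last knot. For $X$ this is done in the first variable. Define
$$U(t)=\sum_\vartheta\sum_ig_i(t')\sum_y\alpha_{i,y}X^\vartheta(t_1,y).$$

Let $W$ be a standard Brownian motion. Then
$$E\,U(t)X(s)=\sum_{\vartheta,i}g_i(t')g_i(s')\,E\,W^\vartheta(t_1)W^\vartheta(s_1),$$
and so
$$\Gamma_U(s,t)=\sum_{\vartheta,i}\operatorname{Var}\big(g_i(t')W^\vartheta(t_1)-g_i(s')W^\vartheta(s_1)\big).$$
By symmetry we may assume $s_1\le t_1$. Choose $i$ with $g_i(t')\ge1/2$, and choose $\vartheta$ so that $t_1$ is at distance at least $r/4$ from $\vartheta+r\mathbb Z$. The corresponding term is at least a quarter of the variance of $W(t_1)$ given $W(s_1)$ and the values at the knots. That variance is at least $\frac12\min(t_1-s_1,r/4)$. Hence
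$$\Gamma_U(s,t)\ge\min(|s_1-t_1|,r)/32 .$$

On the other hand, $|U(T)|\le C\tau^{-d}\Omega^*\sqrt r$. Theorems 3.1 and 3.2 and the Cauchy–Schwarz inequality give $E|U(T)|\le C\sqrt r$. We have $T_\eta=T$ on $\{\tau\ge\eta\}$, and always $|U(T_\eta)|\le C\eta^{-d}\sup|X|$. Thus
$$E|U(T_\eta)|\le C\sqrt r+C\eta^{-d}P(\tau<\eta)^{1/2},$$
and the last term tends to zero. The sum $U_r$ of the $d$ fields constructed in this way, one for each coordinate, satisfies (7).

*Step 3.* For every $l_0$,
$$\Gamma_Z(s,t)\le d\min(|s-t|,2^{-l_0})+\sum_{l<l_0}2^{l+1}\psi(2^{-l})\min(|s-t|,2^{-l}).$$
Apply (6), with $V$ the corresponding finite combination of the fields $U_r$, and let $\eta\to0$. By (7),
$$-EZ(T)\le C2^{-l_0/2}+C\sum_{l<l_0}2^{l/2}\psi(2^{-l}).$$
Now let $l_0\to\infty$ and use (1). $\square$

## 4. Algorithm and error analysis

We start from the sequence $1,\frac12,\frac14,\frac34,\frac18,\dots$ used in [2]. Give the point $1$ level $0$, and give the odd multiples of $2^{-k}$ in $(0,1)$ level $k$. A dyadic point of $(0,1]^d$ then has a vector of levels $k\in\mathbb N_0^d$. Put
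$$k^*=\max_jk_j,\qquad k^\circ=\sum_jk_j-k^*,\qquad \operatorname{rank}(k)=k^*+\tfrac32k^\circ .$$
The algorithm lists the dyadic points in order of nondecreasing rank, with ties broken in any fixed way. It observes $X$ on the set $A_n$ of the first $n$ points and returns a minimizer of $Y$. It is clearly composite.

The usual sparse grid has weight $1$ in place of $3/2$. The larger weight postpones sites that are fine in several directions. The terms revealed by such sites affect the height of the sheet near $T$, but matter little when nearby points are compared.

To prove optimality we need a lower bound, which we state in a form that also applies to random sites. Fix a closed cube $Q\subset(0,1)^d$ with nonempty interior. Fix also a smooth function $\chi$, compactly supported in $(0,1)^d$, that equals $1$ on $Q$.

For a dyadic interval $I$ of length $r$, let $\varphi_I$ be the symmetric tent function on $I$ of height $\sqrt r/2$, and put $h_I(t)=\chi(t)\varphi_I(t_1)$. For fixed $r$ the $h_I$ are orthogonal in $H$, and $\|h_I\|\le C$. Define
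$$K(A,r)=r\sum_I\operatorname{dist}(h_I,N_A)^2 .$$
This measures how much the design reveals about fluctuations of width $r$ in the first coordinate. The codimension of $N_{A\cup A'}$ in $N_A$ is at most $\#A'$, so Bessel's inequality gives
$$K(A\cup A',r)\le K(A,r)+Cr\,\#A' .\tag{8}$$

**THEOREM 4.1.** *There are $\delta,c,r_0>0$, depending only on $d$, $Q$ and $\chi$, such that if $r=2^{-m}\le r_0$ and $K(A,r)\le\delta$, then $e(A)\ge c\sqrt r$.*

*Proof.* Let $Q_0$ be the cube concentric with $Q$ and of half its side. The support of the law of $X$ contains all smooth functions with compact support in the interior of $Q_0$. Hence there is $\gamma>0$ such that
$$p:=P\big(X>M+\gamma\text{ on }D\setminus Q_0\big)>0 .\tag{9}$$
Choose $r_0<\gamma^2$ so small that $I\times\{t'\}\subset Q$ whenever $t\in Q_0$ and $t_1\in I$.

Call $I=[a,b]$ *hidden* if $\operatorname{dist}(h_I,N_A)\le1/2$. At most $4\delta/r$ intervals are not hidden. Suppose that $I$ is hidden, $t\in Q_0$ and $t_1\in I$. The functional
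$$\ell(f)=r^{-1/2}\big(2f(\tfrac{a+b}2,t')-f(a,t')-f(b,t')\big)$$
has norm at most $1$ on $H$, and $\ell(h_I)=1$. So some $f\in N_A$ has $\|f\|\le C$ and $\ell(f)\ge1/2$, and (2) gives $E\ell(Z)^2\ge c$. The coefficients of $\ell$ sum to zero. Therefore one of its three points, say $t^*$, satisfies
$$E\big(Z(t)-Z(t^*)\big)^2\ge c_1^2r ,\tag{10}$$
where $c_1>0$ is a constant.

Intervals that meet the projection of $Q_0$ have $\pi_I\le Cr$. Consider the event that some $t\in Q_0$ with $X(t)\le M+\sqrt r$ has $t_1$ in an interval $I$ that is not hidden or has $\Omega_I>\lambda$. By (3), its probability is at most
$$C\delta+C\max_IE\big[(1+\Omega_I)^3;\ \Omega_I>\lambda\big].$$
Fix $\delta$ and $\lambda$ so that this is at most $p/4$.

We may assume that $e(A)\le p\sqrt r/4$, so that $P(X(\hat t)>M+\sqrt r)\le p/4$. Let $F$ be the event that $\hat t\in Q_0$ and the interval containing $\hat t_1$ is hidden, with a fixed convention at endpoints. This event is determined by the observations. On $F$ put $V=X(\hat t)-X(\hat t^{\,*})$. The preceding estimates and (9) give
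$$P\big(F,\ V\ge-\lambda\sqrt r\big)\ge p/2 .$$

Hence, with probability at least $p/4$, the event $F$ occurs and $\{V\ge-\lambda\sqrt r\}$ has conditional probability at least $p/4$ given the observations. Conditionally, $V$ is normal, and by (10) its standard deviation $\sigma$ is at least $c_1\sqrt r$. On the event just described its conditional mean is therefore at least $-C\sigma$, and the conditional mean of its positive part $V_+$ is at least $c\sqrt r$. Since $X(\hat t)-M\ge V_+$, the theorem follows. $\square$

**THEOREM 4.2.** *There are constants $c,C>0$, depending only on $d$, such that for all $n\ge1$,*
$$c\,n^{-1/2}\le\inf_{\#A\le n}e(A)\le e(A_n)\le C\,n^{-1/2}.$$
*The lower bound also holds for every random design of at most $n$ sites.*

*Proof.* Since $K(\emptyset,r)=0$, (8) gives $K(A,r)\le Crn$. Theorem 4.1, with $r$ a sufficiently small dyadic number of order $1/n$, gives the lower bound. For a random design, condition on $A$.

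For the upper bound we use the Faber–Schauder expansion $X=\sum_kX_k$. The layers $X_k$ are independent. Each is a sum of products of one-dimensional Schauder functions, one product for each point of level $k$, with independent standard normal coefficients. (The function of level $0$ is $u\mapsto u$.)

Within a layer, at most one product is nonzero at any point. Each product is bounded by $2^{-(k^*+k^\circ)/2}$, and its Lipschitz constant is at most $d2^{k^*}$ times this bound. Consequently
$$E\big(X_k(s)-X_k(t)\big)^2\le C2^{-k^*-k^\circ}\min\big(1,4^{k^*}|s-t|^2\big).\tag{11}$$

The coefficients of $X_k$ are determined by the values of $X$ at points whose levels are coordinatewise at most $k$. The rank is increasing in each coordinate. Hence the points of rank at most $m$ determine all layers of rank at most $m$.

At most $d(b+1)^{d-2}$ vectors have $k^*=a$ and $k^\circ=b$. The number of points of rank at most $m$ is therefore at most
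$$\sum_{b\ge0}d(b+1)^{d-2}\sum_{0\le a\le m-3b/2}2^{a+b}\le C_12^m .$$
If $n\ge C_12^m$, then $E(Z(s)-Z(t))^2$ is at most the sum of (11) over the layers of rank greater than $m$. Since $\sum_l2^{l/2}\min(1,4^{a-l})\le C2^{a/2}$, Theorem 3.3 yields
$$e(A_n)\le C\sum_{b\ge0}(b+1)^{d-2}\sum_{a>m-3b/2}2^{-a/2-b}\le C2^{-m/2}\sum_{b\ge0}(b+1)^{d-2}2^{-b/4}.$$
Take the largest admissible $m$. The finitely many $n<C_1$ are covered by $e(A)\le E|M|$. $\square$

For comparison, here is the optimal order when only an observed site may be named.

**THEOREM 4.3.** *The infimum of $E(\min_AX-M)$ over designs with at most $n$ sites lies between $c\,n^{-1/(2d)}$ and $C\,n^{-1/(2d)}$.*

*Proof.* Take the regular grid of mesh $r=2^{-l}$ in $(0,1]^d$, which has $r^{-d}$ points. Move from $T$ to a nearest grid point one coordinate at a time. By Theorem 3.2, each move changes $X$ by at most $C\sqrt r$ in mean absolute value. This proves the upper bound.

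Now let $t\in Q_0$. Given $X(t)$, the restrictions of $X$ to the $2d$ axis-parallel segments from $t$ to the boundary are independent. Indeed, the forward increments come from disjoint regions outside $[0,t]$, and the $d$ backward bridges are uncorrelated. The two one-dimensional estimates in the proof of Theorem 3.2 then give
$$P(X(t)\le M+\varepsilon)\le C\varepsilon^{2d},\qquad 0<\varepsilon\le1 .$$
By (9), $P(\min_AX-M>\varepsilon)\ge p-Cn\varepsilon^{2d}$ for $\varepsilon\le\min(\gamma,1)$. Take $\varepsilon$ to be a small multiple of $n^{-1/(2d)}$. $\square$

## 5. Comparison with random algorithms

Put $L=(\log n)^{d-1}$. A slab of width $r$ contains about $nr$ uniformly distributed sites. In one dimension, fluctuations of width $r$ are resolved as soon as $nr$ is large. For $d\ge2$ they remain hidden until $nr$ is of order $L$. The reason is that each site is the center of about $L$ differently shaped boxes of volume $r$, and fluctuations on these boxes can explain the observed values equally well.

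To state this precisely, suppose that the restriction of $\mu$ to a nonempty open set $O\subset(0,1)^d$ has a density $g$. Choose $Q$ and $\chi$ so that $\chi$ is supported in $O$. Fix $\kappa>0$, and let $\tilde A_n$ be $A_n^\mu$ with the sites in $O\cap\{g>\kappa\}$ removed.

**THEOREM 5.1.** *There are $\rho_0,C>0$, depending only on $d$, $\chi$ and $\kappa$, such that*
$$EK(\tilde A_n,r)\le C\,\frac{nr}L+o(1)$$
*as $n\to\infty$, uniformly over $r=2^{-m}$ with $1\le nr\le\rho_0L$.*

The proof is in the appendix. We now come to the main result.

**THEOREM 5.2.** *Let $d\ge2$, and let $\mu$ be a fixed probability distribution on $D$.*

*(a) If $\mu$ is absolutely continuous on some nonempty open subset of $D$, then $\sqrt n\,Ee(A_n^\mu)\to\infty$.*

*(b) If $\mu$ has a bounded density on some nonempty open subset of $D$, then for large $n$,*
$$Ee(A_n^\mu)\ge c\,n^{-1/2}(\log n)^{(d-1)/2}.$$

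*(c) If $\mu$ dominates a positive multiple of Lebesgue measure on $D$, then for large $n$,*
$$Ee(A_n^\mu)\le C\,n^{-1/2}(\log n)^{(d-1)/2}.$$

*The constants depend only on $d$ and $\mu$.*

*Proof.* By Markov's inequality and Theorem 4.1, for dyadic $r\le r_0$,
$$EK(A_n^\mu,r)\le\delta/2\quad\Longrightarrow\quad Ee(A_n^\mu)\ge c\sqrt r/2 .\tag{12}$$
Here $c$ and $\delta$ do not depend on $\kappa$.

For (b), let $\kappa$ be a bound for $g$, so that $\tilde A_n=A_n^\mu$. Choose $r$ with $\rho/2<nr/L\le\rho$, where $\rho$ is a small constant. Theorem 5.1 and (12) give the result.

For (a), fix $R\ge1$ and choose $r$ with $R\le nr<2R$. By (8),
$$EK(A_n^\mu,r)\le EK(\tilde A_n,r)+CR\,\mu(O\cap\{g>\kappa\}).$$
Fix $\kappa$ so large that the last term is at most $\delta/4$. The first term tends to zero by Theorem 5.1, because $L\to\infty$. Hence $\liminf\sqrt n\,Ee(A_n^\mu)\ge c\sqrt R/2$, and $R$ is arbitrary.

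For (c), write $\mu$ as a mixture with a uniform component. Except with exponentially small probability, at least $cn$ sites come from that component. We may therefore assume that $\mu$ is uniform.

Extend $X$ to the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$ by making it odd about $0$ and even about $1$ in each variable. Choosing one of the $4^d$ reflected images of each site at random, we obtain observations at independent uniform points of $\mathbb T$. For $k\in\mathbb Z^d$ put
$$e_k(t)=e^{i\pi k\cdot t/2},\qquad\lambda_k=\prod_j\max(1,|k_j|)^{-2},$$
and let $S$ be the centered stationary Gaussian field on $\mathbb T$ with covariance $\sum_k\lambda_ke_k(s-t)$.

The Karhunen–Loève expansion of $X$ uses the functions $\prod_j\sin(\pi k_jt_j/2)$, with all $k_j$ odd and positive, and variances proportional to $\lambda_k$. It remains valid on $\mathbb T$. Hence, for every finite linear combination $\ell$ of point evaluations,
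$$E\ell(X)^2\le C\sum_k\lambda_k|\ell(e_k)|^2=C\,E\ell(S)^2.$$
It is thus enough to construct a linear estimate of $S$, which we do by the method of [17, 10].

Let $\Lambda_j=\{k:\lambda_k\ge4^{-j}\}$. The standard estimates for hyperbolic crosses are
$$\#\Lambda_j\le C2^j(j+1)^{d-1},\qquad\sum_{k\notin\Lambda_j}\lambda_k\le C2^{-j}(j+1)^{d-1}.$$
At stage $j\ge0$ use $n_j$ new points $z_{j,i}$, where $n_j\ge4\#\Lambda_j$ is of order $2^j(j+1)^{d-1}$. Set $R_{-1}=S$ and
$$R_j=R_{j-1}-\sum_{k\in\Lambda_j}e_k\,\frac1{n_j}\sum_{i=1}^{n_j}R_{j-1}(z_{j,i})\overline{e_k(z_{j,i})} .$$
Then $S-R_j$ is a linear function of the observations.

We use normalized Haar measure on $\mathbb T$. Outside $\Lambda_j$ the Fourier coefficients of $R_j$ are those of $S$. Inside $\Lambda_j$ each is a Monte Carlo error, with second moment at most $E\|R_{j-1}\|_2^2/n_j$. Therefore
$$E\|R_j\|_2^2\le C2^{-j}(j+1)^{d-1}+\tfrac14E\|R_{j-1}\|_2^2 .$$
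By induction $E\|R_j\|_2^2\le C2^{-j}(j+1)^{d-1}$, and so
$$E|\hat R_j(k)|^2\le C\min(\lambda_k,4^{-j})\quad\text{for all }k .$$

The field $R_j$ is stationary, since the joint law of $S$ and the points is translation invariant. Its Fourier coefficients are therefore uncorrelated. If $n\ge n_0+\dots+n_j$, it follows that
$$\psi(r)\le C\sum_k\min(\lambda_k,4^{-j})\min(1,|k|^2r^2).$$
Write $q(k')=\prod_{i\ge2}\max(1,|k_i|)$. Theorem 3.3 and symmetry in the coordinates give
$$Ee(A_n^\mu)\le C\sum_{k'}\sum_{k_1\ge1}k_1^{1/2}\min\big(k_1^{-2}q(k')^{-2},\,4^{-j}\big)\le C2^{-j/2}\sum_{k'}q(k')^{-3/2}.$$
The last series converges, and we can take $2^j$ of order $n/L$. $\square$

By part (a), a sampling distribution of optimal order must have a singular part in every nonempty open subset of the cube. Such distributions exist.

**THEOREM 5.3.** *There is a distribution $\mu$, concentrated on countably many axis-parallel segments, for which $Ee(A_n^\mu)\le Cn^{-1/2}$ for all $n\ge1$.*

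*Proof.* Let $b=2^{8(d+1)}$. In this proof, the level of a $b$-adic number $u\in(0,1]$ is the least $k\ge0$ with $u\in b^{-k}\mathbb Z$. For $k\in\mathbb N_0^{d-1}$ write $|k|_1=\sum_j k_j$.

To sample from $\mu$, choose a point $y\in(0,1]^{d-1}$, giving each point of level $k$ a probability proportional to $b^{-5|k|_1/4}$. These weights are summable, since at most $b^{|k|_1}$ points have level $k$. Then choose an axis uniformly, and a uniform point on the segment parallel to that axis whose other coordinates are $y$.

We may replace $n$ by a Poisson number of sites with mean $n/2$. That number is at most $n$ with probability at least $1/2$, so the Poisson error is at least half of $Ee(A_n^\mu)$. The sites on different segments are now independent. Consider the segments parallel to the first axis.

Let $P_k$ denote linear interpolation at $b^{-k}\mathbb Z$, with $P_{-1}=0$, and let $\Pi_k=\bigotimes_j(P_{k_j}-P_{k_j-1})$ act on $t'$. Then $X=\sum_k\Pi_kX$, and $u\mapsto\Pi_kX(u,t')$ is a Brownian motion with variance rate at most $Cb^{-|k|_1}$. Also, $\Pi_kf(t')$ is a combination of values at points of level at most $k$, with coefficients of total absolute value at most $2^{d-1}$. At a point $y$ of level $k$ it takes the form
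$$\Pi_kX(u,y)=X(u,y)-\sum_{\tilde y}\alpha_{\tilde y}X(u,\tilde y),$$
where the $\tilde y$ have smaller level sums.

Given $u$, let $z\le u$ be the largest first coordinate of a site on the segment $[0,u]\times\{y\}$, or $0$ if there is none. Then $E(u-z)\le Cb^{5|k|_1/4}/n$. Define recursively
$$\hat X(u,y)=X(z,y)+\sum_{\tilde y}\alpha_{\tilde y}\big(\hat X(u,\tilde y)-\hat X(z,\tilde y)\big).$$
The error $R=X-\hat X$ satisfies
$$R(u,y)=\Pi_kX(u,y)-\Pi_kX(z,y)+\sum_{\tilde y}\alpha_{\tilde y}\big(R(u,\tilde y)-R(z,\tilde y)\big).$$
Here $z$ is independent of $X$ and the processes $R(\cdot,\tilde y)$. Let $\varepsilon_q$ be the supremum of $(ER(u,y)^2)^{1/2}$ over all $u$ and all $y$ with level sum at most $q$, and put $\varepsilon_{-1}=0$. Then
$$\varepsilon_q\le Cb^{q/8}n^{-1/2}+2^d\varepsilon_{q-1}.$$
Since $b^{1/8}=2^{d+1}$, this gives $\varepsilon_q\le2Cb^{q/8}n^{-1/2}$.

Suppose that $|u-w|\le r$ and $nr\ge1$, and choose $q$ with $b^q\le nr<b^{q+1}$. Estimate $X(u,t')-X(w,t')$ by applying $\sum_{|k|_1\le q}\Pi_k$ to $\hat X(u,\cdot)-\hat X(w,\cdot)$. The root mean square error is at most
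$$C(q+1)^{d}\big(\varepsilon_q+\sqrt r\,b^{-q/2}\big)\le Cn^{-1/2}(nr)^{1/6}.$$
The same holds for the other axes, and every increment is a sum of $d$ axis-parallel increments. Thus $\psi(r)\le Cn^{-1}(nr)^{1/3}$ for $r\ge1/n$. For smaller $r$ we use $\psi(r)\le dr$. The sum in (4) is then at most $Cn^{-1/2}$. $\square$

In one dimension, the deterministic algorithm of [2] improves on the best sampling density by a bounded factor. For $d\ge2$, Theorems 4.2 and 5.2 show that $Ee(A_n^\mu)/e(A_n)$ tends to infinity for every density. For the uniform distribution, and for a product of Beta(2/3, 2/3) distributions, this ratio has exact order $(\log n)^{(d-1)/2}$.

## Appendix

### PROOF OF THEOREM 5.1

Fix a dyadic interval $I$ of length $r=2^{-m}$, and put $\rho=nr/L\le\rho_0\le1$. Note that $m^{d-1}$ is of order $L$. Throughout, $n$ is large, and "site" means a sample point in $O\cap\{g\le\kappa\}$. The sites are almost surely distinct.

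We shall construct a function $F$ of small norm that agrees with $\varphi_I(t_1)$ at all sites. We first place a bump at each site in the slab. These bumps disturb other sites, which we correct with bumps of different shapes, and so on. The shapes are chosen so that, with high probability, the corrections form a finite forest.

*The bumps.* Let $J=\lceil6d\log_2m\rceil$, and put
$$a_j=\frac m2\Big(1-\frac1{2j}\Big),\qquad b_j=\frac m2\Big(1-\frac1{2j+1}\Big),\qquad w_j=2^{-a_j}.$$
Both $b_j-a_j$ and $a_{j+1}-b_j$ are at least $m/(24j^2)$. In particular,
$$w_j+w_{j+1}+\dots+w_{J+1}\le2w_j .\tag{13}$$
For $1\le j\le J$ let
$$\mathcal K_j=\{k\in\mathbb N_0^d:\ k_1+\dots+k_d=m+j,\ a_j\le k_2\le b_j\},$$
so that $c\,m^{d-1}/j^2\le\#\mathcal K_j\le Cm^{d-1}$. Define on $\mathbb R^d$
$$f_j(t)=\frac1{\#\mathcal K_j}\sum_{k\in\mathcal K_j}\prod_{i=1}^d\big(1-2^{k_i}|t_i|\big)_+ .$$
Then $f_j(0)=1$.

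Two one-dimensional tents with indices $k$ and $\tilde k$ have inner product at most $2^{-(k+\tilde k)/2}2^{-|k-\tilde k|/2}$. Their derivatives have inner product $2\cdot2^{(k+\tilde k)/2}2^{-|k-\tilde k|/2}$. Multiplying over the coordinates and summing the geometric factors gives
$$\|f_j\|_2^2\le\frac{Cj^22^{-j}r}L,\qquad\|\partial f_j\|_2^2\le\frac{Cj^22^j}{rL}.\tag{14}$$

The support $S_j$ of $f_j$ lies in $\{|t_2|\le w_j\}$. It is a union of $\#\mathcal K_j$ boxes, each of volume $2^d2^{-j}r$. A strip of the form $\{|t_2-u|\le4w_{j+1}\}$ covers at most a fraction
$$\varepsilon=8\cdot2^{-m/(24J^2)}$$
of each box. Therefore
$$\kappa n\operatorname{vol}(S_j)\le m^{2d}2^{-j},\qquad\kappa n\operatorname{vol}\big(S_j\cap\{|t_2-u|\le4w_{j+1}\}\big)\le\varepsilon m^{2d}.\tag{15}$$
Both inequalities also hold for $j=0$ if we set $S_0=I\times[0,1]^{d-1}$.

*Walks.* A *walk* of length $j\le J$ is a sequence of sites $(y^0,\dots,y^j)$ with $y^0\in S_0$ and
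$$y^l\ne y^{l-1},\qquad y^l-y^{l-1}\in S_l\qquad(1\le l\le j).$$
Call it *simple* if its sites are distinct. Let $\mathcal E$ be the event that all of the following hold.

1. There is no simple walk of length $J$.
2. Every simple walk of length $j\ge1$ has $|y^j_2-y^{j-1}_2|>4w_{j+1}$.
3. If two simple walks of length $j\ge0$ differ in their last site and nowhere else, the second coordinates of their last sites differ by more than $4w_{j+1}$.

The expected sum of a nonnegative function over ordered $i$-tuples of distinct sites is at most $(\kappa n)^i$ times its Lebesgue integral. By (15), the expected number of simple walks of length $j$ is at most
$$m^{2d(j+1)}2^{-j(j+1)/2}.$$
For $j=J$ this is at most $m^{-d}$. A violation of condition 2 or 3 involves at most $J+2$ distinct sites, the last of which is confined to a strip as in (15). Hence
$$P(\mathcal E^c)\le m^{-d}+2(J+1)\,\varepsilon\,m^{2d(J+2)}\longrightarrow0,\tag{16}$$
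uniformly in $I$ and $r$.

On $\mathcal E$ every walk is simple. Otherwise a shortest nonsimple walk would have $y^j=y^{l-1}$ for some $1\le l<j$. By condition 2, step $l$ changes the second coordinate by more than $4w_{l+1}$. By (13), the later steps change it by at most $2w_{l+1}$ in total, which is a contradiction. In particular, on $\mathcal E$ there are no walks of length $J$.

*The interpolant.* Give a walk $\omega=(y^0,\dots,y^j)$ the weight
$$v(\omega)=(-1)^j\varphi_I(y^0_1)\prod_{l=1}^jf_l(y^l-y^{l-1}),$$
and define
$$F_j(t)=\sum_{\omega\text{ of length }j}v(\omega)\,f_{j+1}(t-y^j),\qquad F=\sum_{j=0}^{J-1}F_j .$$
For a site $z$, let $B_j(z)$ be the total weight of the walks of length $j$ that end at $z$. Separating the walks with $y^j=z$ from the others gives
$$F_j(z)=B_j(z)-B_{j+1}(z).$$
On $\mathcal E$ we have $B_J=0$. Thus $F(z)=B_0(z)=\varphi_I(z_1)$ at every site.

*Its norm.* On $\mathcal E$ the terms of $F_j$ have disjoint supports. Indeed, suppose that two walks first differ at position $l$. By condition 3, their second coordinates at that position differ by more than $4w_{l+1}$. By (13), the second coordinate stays within $2w_{l+1}$ of the respective value on the support of each term.

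Consequently $\|\partial F_j\|_2^2$ is a sum of squares over simple walks. Since $\int\varphi_I^2\le r^2$, (14) gives
$$E\big[\|\partial F_j\|_2^2;\ \mathcal E\big]\le\kappa nr^2\,\|\partial f_{j+1}\|_2^2\prod_{l=1}^j\big(\kappa n\|f_l\|_2^2\big)\le(C_2\rho)^{j+1},$$
where $C_2$ depends only on $d$ and $\kappa$. Choose $\rho_0\le1/(4C_2)$. Minkowski's inequality then yields
$$E\big[\|\partial F\|_2^2;\ \mathcal E\big]\le C\rho .$$

The function $F$ is supported in $[-1,2]^d$. Poincaré's inequality in each variable bounds $F$ and all its lower mixed derivatives in $L_2$ by $C\|\partial F\|_2$. Hence $\chi F\in H$ and $\|\chi F\|\le C\|\partial F\|_2$.

On $\mathcal E$ the function $h_I-\chi F$ vanishes at all sites and outside $O$, so it belongs to $N_{\tilde A_n}$. Off $\mathcal E$ we use $\|h_I\|\le C$. Thus
$$E\operatorname{dist}(h_I,N_{\tilde A_n})^2\le C\rho+CP(\mathcal E^c).$$
Averaging over the $1/r$ intervals $I$ and using (16) completes the proof. $\square$

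## References

1. Al-Mharmah, H. and Calvin, J. (1996), Optimal random non-adaptive algorithm for global optimization of Brownian motion, *Journal of Global Optimization* 8: 81–90.
2. Al-Mharmah, H. and Calvin, J. (1999), Comparison of one-dimensional composite and non-composite passive algorithms, *Journal of Global Optimization* 15: 169–180.
3. Bungartz, H.-J. and Griebel, M. (2004), Sparse grids, *Acta Numerica* 13: 147–269.
4. Byrenheid, G., Dũng, D., Sickel, W. and Ullrich, T. (2014), Sampling on energy-norm based sparse grids for the optimal recovery of Sobolev type functions in $H^\gamma$, arXiv:1408.3498.
5. Chatterjee, S. (2005), An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424.
6. Csáki, E., Khoshnevisan, D. and Shi, Z. (2000), Boundary crossings and the distribution function of the maximum of Brownian sheet, *Stochastic Processes and their Applications* 90: 1–18.
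7. Dalang, R. C. and Walsh, J. B. (1993), The structure of a Brownian bubble, *Probability Theory and Related Fields* 96: 475–501.
8. Grünewälder, S., Audibert, J.-Y., Opper, M. and Shawe-Taylor, J. (2010), Regret bounds for Gaussian process bandit problems, *Proceedings of AISTATS 2010*.
9. Kim, J. and Pollard, D. (1990), Cube root asymptotics, *The Annals of Statistics* 18: 191–219.
10. Krieg, D. (2019), Optimal Monte Carlo methods for $L^2$-approximation, *Constructive Approximation* 49: 385–403.
11. Mönch, C. (2026), Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion, arXiv:2607.21374.
12. Novak, E. and Ritter, K. (1996), Global optimization using hyperbolic cross points. In *State of the Art in Global Optimization* (C. A. Floudas, P. M. Pardalos, eds.), Kluwer, Dordrecht, 19–33.
13. Ritter, K. (1990), Approximation and optimization on the Wiener space, *Journal of Complexity* 6: 337–364.
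14. Ritter, K. (2000), *Average-Case Analysis of Numerical Problems*, Lecture Notes in Mathematics 1733, Springer, Berlin.
15. Vazquez, E. and Bect, J. (2011), Sequential search based on kriging: convergence analysis of some algorithms, arXiv:1111.3866.
16. Wasilkowski, G. W. (1992), On average complexity of global optimization problems, *Mathematical Programming* 57: 313–324.
17. Wasilkowski, G. W. and Woźniakowski, H. (2007), The power of standard information for multivariate approximation in the randomized setting, *Mathematics of Computation* 76: 965–988.
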